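# A short proof of the thresholding rates for large time varying covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dendramis, Giraitis and Kapetanios obtained convergence rates for thresholded kernel estimates of a large sparse covariance matrix that changes smoothly over time. Their variables are geometrically α-mixing, have light tails or polynomial tails of order greater than four, and may be multiplied by a sparse, persistent, light-tailed random matrix. The bandwidth lies between suitable powers of the dimension and of the time index. We give a short, self-contained proof of these rates, with the same thresholds and the same range of bandwidths. It rests on one maximal inequality, obtained from an elementary martingale, and one summation by parts. No Bernstein inequality for dependent variables is assumed.

## 1 Introduction

Sparse covariance matrices of large dimension can be estimated by setting the small entries of the sample covariance matrix to zero; see Bickel and Levina (2008) and Cai and Liu (2011). Deterministic change of the matrix over time was studied by Zhou, Lafferty, and Wasserman (2010) and Chen, Xu, and Wu (2013). Dendramis, Giraitis, and Kapetanios (2017), hereafter DGK, allow the change to be random. Their main result, Theorem 3, concerns data $\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t$, where $\boldsymbol x_t$ is mixing and possibly heavy tailed, and the persistent matrix $\boldsymbol H_t$ need not be independent of it. Their Theorems 1 and 2 cover stationary data and deterministic change.

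The proof in DGK starts from the Bernstein inequality of Merlevède, Peligrad, and Rio (2009) for bounded mixing variables, itself a substantial result. Eight lemmas carry this inequality to unbounded variables, then to weighted sums, and then to randomly scaled sums. The published version, Dendramis, Giraitis, and Kapetanios (2021), also proceeds through Bernstein type inequalities, proved in an online supplement. We know of no other proof. Our statements and detailed comparisons refer to the 2017 text.

In this paper we prove all three theorems from two lemmas. Two observations account for the saving.

First, only deviations of about $\sqrt{\log p}$ standard deviations matter, where $p$ is the dimension. At this level it is enough to use blocks of equal length and to divide the capped exponential of each block sum by its conditional mean. The product of these ratios is exactly a martingale. Mixing is needed only through a covariance inequality, and the same argument handles weights and both kinds of tails.

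Second, the martingale controls all partial sums at once. Summation by parts then separates $\boldsymbol H_t$ from $\boldsymbol x_t$ path by path, and what remains is bounded by Minkowski's inequality. No tail bounds for products of random variables have to be derived.

The ingredients have precedents. Alternating blocks go back to Bernstein, one-sided truncation to Fuk and Nagaev (1971), and the use of positive martingales to Ville (1939); see also Freedman (1975). Rio (2000, Theorem 6.2) proves a maximal Fuk–Nagaev inequality for α-mixing sequences by coupling, and Dedecker and Merlevède (2016) replace coupling by a martingale approximation in a related bound. Our Lemma 1 is a simple inequality of this known type. Summation by parts is already used in DGK, and the final thresholding step is that of Bickel and Levina (2008). Our contribution is the short route to the theorems. We do not reprove the exponential inequalities of DGK, which say more about the far tails than the theorems require.

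## 2 Thresholding estimation

Let $\boldsymbol x_1,\dots,\boldsymbol x_T$ be $p$-variate random vectors with means $\boldsymbol\mu_k$ and covariance matrices $\boldsymbol\Sigma_k^{(x)}$. Each row of each $\boldsymbol\Sigma_k^{(x)}$ has at most $n_p\ge1$ non-zero entries. Limits are taken as $p\to\infty$; Remark 2 covers bounded $p$. Constants $c,C>0$ may change from line to line. They never depend on $p$, $T$, the bandwidth, or a time or coordinate index.

We write $(\boldsymbol x_k)\in\mathcal M$ if, for some $0<\phi<1$ and all $m\ge 1$,

$$\alpha_m:=\sup_k\ \sup_{A\in\sigma(\boldsymbol x_j,\,j\le k),\ B\in\sigma(\boldsymbol x_j,\,j\ge k+m)}|P(A\cap B)-P(A)P(B)|\le C\phi^m .$$

A family of random variables belongs to $\mathcal E(s)$, respectively $\mathcal H(\theta)$, if all its members $\xi$ satisfy

$$P(|\xi|\ge\zeta)\le C\exp(-c\zeta^s),\qquad\text{respectively}\qquad P(|\xi|\ge\zeta)\le C\zeta^{-\theta},\qquad \zeta>0. \tag{1}$$

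For vectors and matrices, tail and smoothness conditions are imposed on the entries, with common constants.

**Assumption A($\varepsilon$).** $(\boldsymbol x_k)\in\mathcal M$, and one of the following holds.

(i) $(\boldsymbol x_k)\in\mathcal E(s)$ for some $s>0$, and $\varepsilon>0$.

(ii) $(\boldsymbol x_k)\in\mathcal H(\theta)$ for some $\theta>4$, and $\varepsilon>8/(\theta-4)$.

Given observations $\boldsymbol y_k$ and weights $w_k\ge0$ that sum to one, put

$$\bar{\boldsymbol y}=\sum_{k=1}^Tw_k\boldsymbol y_k,\qquad \hat{\boldsymbol\Sigma}=(\hat\sigma_{ij})=\sum_{k=1}^Tw_k\boldsymbol y_k\boldsymbol y_k'-\bar{\boldsymbol y}\bar{\boldsymbol y}',\qquad T_\lambda(\hat{\boldsymbol\Sigma})=\big(\hat\sigma_{ij}I(|\hat\sigma_{ij}|>\lambda)\big). \tag{2}$$

Each theorem specifies a target $\boldsymbol\Sigma=(\sigma_{ij})$ and a threshold $\lambda$ for which

$$\|T_\lambda(\hat{\boldsymbol\Sigma})-\boldsymbol\Sigma\|=O_p(n_p\lambda), \tag{3}$$

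$$\|T_\lambda(\hat{\boldsymbol\Sigma})^{-1}-\boldsymbol\Sigma^{-1}\|=O_p(n_p\lambda)\quad\text{if } n_p\lambda\to0\text{ and }\lambda_{\min}(\boldsymbol\Sigma)\ge c. \tag{4}$$

Here $\|\cdot\|$ is the spectral norm and $\lambda_{\min}$ is the smallest eigenvalue.

**Estimation under stationarity.** In this case we take $w_k=1/T$.

**Theorem 1** *Let $\boldsymbol y_k=\boldsymbol x_k$ be stationary and satisfy A($\varepsilon$), and let $T\ge cp^\varepsilon$. For every sufficiently large constant $\kappa$, (3) and (4) hold with $\boldsymbol\Sigma=\mathrm{var}(\boldsymbol x_1)$ and $\lambda=\kappa\sqrt{(\log p)/T}$.*

**Estimation under heteroscedasticity.** Choose a time $1\le t\le T$. Let $K\ge0$ be a function on $[0,\infty)$ with integral one, which is continuous on an interval $(0,x_0)$, $x_0\le\infty$, and vanishes beyond it. We take

$$w_k=\frac{K(|t-k|/H)}{\sum_{l=1}^TK(|t-l|/H)},\qquad\text{where } K(x)\le C(1+x^\nu)^{-1}\text{ for some }\nu>2. \tag{5}$$

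The bandwidth satisfies

$$cp^{\varepsilon}\le H\le Ct^{1-\varepsilon'}\qquad\text{for some }0<\varepsilon'<1. \tag{6}$$

A non-random sequence $(b_k)$ belongs to $\Lambda_\beta$, $0<\beta\le1$, if

$$|b_k|\le C,\qquad |b_k-b_l|\le C\Big(\frac{|k-l|}{\min(k,l)}\Big)^\beta. \tag{7}$$

**Theorem 2** *Let $\boldsymbol y_k=\boldsymbol x_k$. Assume A($\varepsilon$), (5), (6) and $(\boldsymbol\mu_k),(\boldsymbol\Sigma_k^{(x)})\in\Lambda_1$. For every sufficiently large constant $\kappa$, (3) and (4) hold with*

$$\boldsymbol\Sigma=\boldsymbol\Sigma_t^{(x)},\qquad\lambda=\kappa\sqrt{\log p}\,\max\big(H^{-1/2},H/t\big).$$

*As a function of $H$, this threshold is smallest at $H=t^{2/3}$, where it equals $\kappa\sqrt{\log p}\;t^{-1/3}$.*

A random sequence $(h_k)$ belongs to $L_{1/2}(\alpha)$, $\alpha>0$, if

$$|h_k-h_l|\le\Big(\frac{|k-l|}{\min(k,l)}\Big)^{1/2}\zeta_{kl},\qquad (h_k)\in\mathcal E(\alpha),\quad(\zeta_{kl})\in\mathcal E(\alpha). \tag{8}$$

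**Theorem 3** *Let $\boldsymbol y_k=\boldsymbol H_k\boldsymbol x_k$, where $(\boldsymbol H_k)\in L_{1/2}(\alpha)$ are random $p\times p$ matrices with at most $n_H\le C$ non-zero entries in each row and column. Assume A($\varepsilon$), (5), (6) and $(\boldsymbol\mu_k),(\boldsymbol\Sigma_k^{(x)})\in\Lambda_{1/2}$. For every sufficiently large constant $\kappa$, (3) and (4) hold with*

$$\boldsymbol\Sigma=\boldsymbol H_t\boldsymbol\Sigma_t^{(x)}\boldsymbol H_t',\qquad\lambda=\kappa(\log p)^\gamma\max\big(H^{-1/2},(H/t)^{1/2}\big),\qquad\gamma=\frac{\alpha+4}{2\alpha}.$$

*As a function of $H$, this threshold is smallest at $H=t^{1/2}$, where it equals $\kappa(\log p)^\gamma t^{-1/4}$.*

The dependence between $(\boldsymbol H_k)$ and $(\boldsymbol x_k)$ is arbitrary. The positions of the non-zero entries of $\boldsymbol H_k$ may be random and may change with $k$. DGK also bound the derivative of $K$, which we do not need.

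**Remark 1** We have made two hypotheses of DGK explicit. Their condition for (4) is printed as $\|\boldsymbol\Sigma\|\ge c$, but their proof uses it as $\|\boldsymbol\Sigma^{-1}\|\le1/c$, which is our condition. We also read the sparsity of the non-symmetric matrix $\boldsymbol H_k$ as applying to both rows and columns. The Appendix shows that the assertions are false under the weaker readings.

## 3 Exponential inequalities

Write $\|\xi\|_r=(E|\xi|^r)^{1/r}$. Mixing enters only through the covariance inequality of Davydov (1968), which is proved in the Appendix. Let $r>2$, and let $U$ and $V$ be functions of a sequence in $\mathcal M$ up to time $k$ and from time $k+m$ on, respectively. Then

$$|\mathrm{cov}(U,V)|\le C\rho^m\|U\|_r\|V\|_r,\qquad m\ge0,\quad\rho=\phi^{1-2/r}<1. \tag{9}$$

We also use the maximal inequality of Ville and Doob: a non-negative martingale $(N_j)$ with mean one satisfies $P(\max_jN_j>x)\le1/x$.

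### 3.1 A maximal inequality for unbounded variables

**Lemma 1** *Let $(\xi_k)\in\mathcal M$ have zero means and $\|\xi_k\|_r\le C$ for some $r>2$. Let $H\ge2$, and let the non-random weights $a_k$ satisfy*

$$0\le a_k\le C/H,\qquad\sum_{k=1}^Ta_k\le C. \tag{10}$$

*Then there is a constant $C_0$ such that, for all $\zeta\ge1$,*

$$P\Big(\max_{m\le T}\Big|\sum_{k=1}^ma_k\xi_k\Big|>\frac{C_0\zeta}{\sqrt H}\Big)\le4e^{-\zeta^2}+C_0\zeta^r(\log H)^{r-1}H^{1-r/2}. \tag{11}$$

**Proof.** Put $u=\zeta\sqrt H$, and choose an integer $1\le\ell\le C\log H$ with $\rho^\ell\le H^{-r/2}$. Cut $\{1,\dots,T\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last possibly shorter. Set

$$B_j=u\sum_{k\in I_j}a_k\xi_k,\qquad B_j^*=u\sum_{k\in I_j}a_k|\xi_k|,\qquad\bar a_j=\sum_{k\in I_j}a_k.$$

Then $\|B_j^*\|_r\le Cu\bar a_j$, $\bar a_j\le C\ell/H$ and $\sum_j\bar a_j\le C$. By Markov's inequality and by (9), respectively,

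$$P\big(\max_jB_j^*>1\big)\le Cu^r(\ell/H)^{r-1},\qquad\sum_jEB_j^2\le Cu^2\sum_{k,l}a_ka_l\rho^{|k-l|}\le C\zeta^2. \tag{12}$$

Let $\mathcal F_j$ be generated by the variables in the first $j$ blocks, and be trivial for $j\le0$. Define

$$U_j=e^{\min(B_j,1)}-1,\qquad g_j=E[U_j\mid\mathcal F_{j-2}],\qquad D=\sum_j|g_j-EU_j|.$$

For every real value of $B_j$ we have $U_j\le B_j+B_j^2$ and $|U_j|\le2|B_j|$. The first inequality gives $EU_j\le EB_j^2$. The second, together with (9), gives

$$E|g_j-EU_j|=\mathrm{cov}\big(\mathrm{sign}(g_j-EU_j),\,U_j\big)\le C\rho^\ell u\bar a_j,\qquad\text{so that}\qquad P(D>1)\le Cu\rho^\ell. \tag{13}$$

As $J$ runs through the odd integers, the products

$$N_J=\prod_{j\le J,\ j\text{ odd}}\frac{1+U_j}{1+g_j}$$

form a positive martingale with mean one with respect to $\mathcal F_J$. Hence $\max_JN_J\le e^{\zeta^2}$, except on an event of probability at most $e^{-\zeta^2}$. Suppose that this bound holds, that $\max_jB_j^*\le1$, and that $D\le1$. Then $1+U_j=e^{B_j}$. Since $\log(1+g_j)\le g_j$, for every odd $J$,

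$$\sum_{j\le J,\ j\text{ odd}}B_j\le\zeta^2+\sum_{j\le J,\ j\text{ odd}}g_j\le\zeta^2+\sum_jEB_j^2+D\le C\zeta^2.$$

The same argument applies to the even blocks, and to both parities with $-\xi_k$ in place of $\xi_k$. Each sum $u\sum_{k\le m}a_k\xi_k$ consists of odd blocks, even blocks and at most one incomplete block. The last contributes at most $\max_jB_j^*\le1$ in absolute value. Thus $\max_m|\sum_{k\le m}a_k\xi_k|\le C\zeta^2/u=C\zeta/\sqrt H$ outside the exceptional events. By (12) and (13), their total probability is at most the right side of (11). □

### 3.2 Bounds for weighted variables

For a matrix $A$, let $|A|=\max_i\sum_j|A_{ij}|$. For a column vector this is the largest absolute entry. We have $|AB|\le|A||B|$ and $|A\otimes B|=|A||B|$, and $\|A\|\le|A|$ if $A$ is symmetric. To treat first and second moments together, put

$$\boldsymbol z_k=\boldsymbol x_k^{\otimes d},\quad d=1,2,\qquad\text{where } A^{\otimes1}=A,\quad A^{\otimes2}=A\otimes A.$$

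We say that an event holds *with high probability* if its probability is at least $1-Cp^{-\delta}$ for some constant $\delta>0$. In proving such a statement we may assume that $p$ is large.

Under A($\varepsilon$) there is an $r>2$ such that $r/2-1>2/\varepsilon$ and the entries of $\boldsymbol z_k$ have bounded $r$-th moments. In case (i) any large $r$ will do. In case (ii) we have $\theta/4-1>2/\varepsilon$, so $r$ may be taken just below $\theta/2$.

Let $H\ge cp^\varepsilon$, and apply Lemma 1 with $\zeta^2=3\log p$ to each of the at most $p^2$ entries of $\boldsymbol z_k-E\boldsymbol z_k$. Since $p^2\le CH^{2/\varepsilon}$, the exceptional probabilities add up to at most

$$4/p+C(\log H)^{3r/2-1}H^{2/\varepsilon+1-r/2}\le Cp^{-\delta}.$$

Therefore, for any weights satisfying (10), with high probability

$$\max_{m\le T}\Big|\sum_{k=1}^ma_k(\boldsymbol z_k-E\boldsymbol z_k)\Big|\le C\sqrt{\frac{\log p}{H}}. \tag{14}$$

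We now record three facts about the kernel weights under (5) and (6). The function $K$ is bounded away from zero on some interval, while $H\to\infty$ and $H/t\to0$. So the denominator in (5) is at least $cH$. As $\nu>2$,

$$w_k\le\frac{Cv_k^2}{H}\quad\text{and}\quad\sum_kv_k\le CH,\qquad\text{where } v_k=\Big(1+\frac{|t-k|}{H}\Big)^{-\nu/2}\le1. \tag{15}$$

In particular, both $a_k=w_k$ and $a_k=w_k/v_k$ satisfy (10).

Next, $v_k\le2H/t$ for $k<t/2$. Splitting the sum at $t/2$ gives

$$\sum_kv_kk^{-1/2}\le\frac{2H}{t}\sum_{k<t/2}k^{-1/2}+\sqrt{\frac2t}\sum_kv_k\le\frac{CH}{\sqrt t}. \tag{16}$$

Finally, (7) implies $|b_k-b_t|\le C(|t-k|/t)^\beta$: use its second inequality for $k\ge t/2$ and its first for $k<t/2$. Also $\sum_kw_k|t-k|\le C\sum_k(1+|t-k|/H)^{1-\nu}\le CH$. By Jensen's inequality,

$$\sum_kw_k|b_k-b_t|\le C(H/t)^\beta\qquad\text{for }(b_k)\in\Lambda_\beta. \tag{17}$$

This argument is valid for sequences in any normed space. The class $\Lambda_\beta$ is closed under sums and products, so $(E\boldsymbol z_k)\in\Lambda_\beta$ whenever $(\boldsymbol\mu_k),(\boldsymbol\Sigma_k^{(x)})\in\Lambda_\beta$.

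### 3.3 Bounds with random scaling

**Lemma 2** *Under the assumptions of Theorem 3, put $\tau=(\log p)^{1/\alpha}$ and $A_k=\boldsymbol H_k^{\otimes d}$. With high probability, $|\boldsymbol H_t|\le C\tau$ and*

$$\Big|\sum_{k=1}^Tw_kA_k\boldsymbol z_k-A_tE\boldsymbol z_t\Big|\le C\tau^d\sqrt{\log p}\,\max\big(H^{-1/2},(H/t)^{1/2}\big),\qquad d=1,2. \tag{18}$$

**Proof.** Let $q=\log p\ge1$. For a random matrix $X$ write $\|X\|_q=(E|X|^q)^{1/q}$. By Markov's inequality,

$$P\big(|X|>e\|X\|_q\big)\le e^{-q}=1/p. \tag{19}$$

A variable in $\mathcal E(\alpha)$ has $L^{2q}$ norm at most $Cq^{1/\alpha}=C\tau$; see the Appendix. The maximum of the absolute values of $p^2$ such variables therefore has $L^{2q}$ norm at most $(p^2)^{1/(2q)}C\tau=eC\tau$. The rows of $\boldsymbol H_k$ and of $\boldsymbol H_k-\boldsymbol H_l$ have at most $2n_H$ non-zero entries. Hence (8) gives

$$\|A_k\|_q\le C\tau^d,\qquad\|A_k-A_l\|_q\le C\tau^d\Big(\frac{|k-l|}{\min(k,l)}\Big)^{1/2} \tag{20}$$

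for $d=1$, even with $2q$ in place of $q$. The case $d=2$ follows by the Cauchy–Schwarz inequality, since then $A_k-A_l=(\boldsymbol H_k-\boldsymbol H_l)\otimes\boldsymbol H_k+\boldsymbol H_l\otimes(\boldsymbol H_k-\boldsymbol H_l)$.

The vector in (18) equals $F+R$, where

$$F=\sum_kw_kA_k(\boldsymbol z_k-E\boldsymbol z_k),\qquad R=\sum_kw_k\big\{(A_k-A_t)E\boldsymbol z_k+A_t(E\boldsymbol z_k-E\boldsymbol z_t)\big\}.$$

Apply (17) with $\beta=1/2$ to $E\boldsymbol z_k$, and to $\tau^{-d}A_k$ in the norm $\|\cdot\|_q$. By Minkowski's inequality,

$$\|R\|_q\le C\tau^d(H/t)^{1/2}.$$

For $F$, put $S_m=\sum_{k\le m}(w_k/v_k)(\boldsymbol z_k-E\boldsymbol z_k)$, with $S_0=0$. Summation by parts gives

$$F=\sum_{k=1}^Tv_kA_k(S_k-S_{k-1})=v_TA_TS_T+\sum_{k<T}(v_kA_k-v_{k+1}A_{k+1})S_k.$$

Thus $|F|\le V\max_m|S_m|$ on every sample path, where

$$V=|A_T|+\sum_{k<T}|v_k-v_{k+1}|\,|A_{k+1}|+\sum_{k<T}v_k|A_k-A_{k+1}|.$$

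The sequence $v_k$ increases to $1$ and then decreases, so $\sum_k|v_k-v_{k+1}|\le2$. By Minkowski's inequality, (20) and (16),

$$\|V\|_q\le C\tau^d\Big(1+\sum_kv_kk^{-1/2}\Big)\le C\tau^d\Big(1+\frac H{\sqrt t}\Big).$$

Now apply (19) to $\boldsymbol H_t$, $R$ and $V$, and (14) to $S_m$. With high probability, $|\boldsymbol H_t|\le C\tau$ and

$$|F+R|\le C\tau^d\Big\{\Big(1+\frac H{\sqrt t}\Big)\sqrt{\frac{\log p}{H}}+\sqrt{\frac Ht}\Big\},$$

which implies (18). □

## 4 Proofs of Theorems 1–3

We begin with a step common to the three theorems. In Theorems 1 and 2 put $\boldsymbol H_k=\boldsymbol I$, $n_H=1$ and $\tau=1$, and in Theorem 1 take any $t$. In Theorem 3 put $\tau=(\log p)^{1/\alpha}$. Since $\gamma=2/\alpha+1/2$, each threshold has the form $\lambda=\kappa\tau^2\eta$, where $\eta$ equals, respectively,

$$\sqrt{(\log p)/T},\qquad\sqrt{\log p}\,\max\big(H^{-1/2},H/t\big),\qquad\sqrt{\log p}\,\max\big(H^{-1/2},(H/t)^{1/2}\big).$$

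In each case $\eta\le C$, by $T\ge cp^\varepsilon$ or by (6). Set

$$\boldsymbol m=\boldsymbol H_t\boldsymbol\mu_t,\qquad\Delta_d=\sum_kw_k\boldsymbol y_k^{\otimes d}-\boldsymbol H_t^{\otimes d}E\boldsymbol x_t^{\otimes d}.$$

We claim that (3) and (4) follow if, with high probability,

$$|\boldsymbol m|\le C\tau,\qquad|\Delta_d|\le C\tau^d\eta,\quad d=1,2. \tag{21}$$

Indeed, $\bar{\boldsymbol y}=\boldsymbol m+\Delta_1$, and the entries of $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ are those of $\Delta_2-(\bar{\boldsymbol y}^{\otimes2}-\boldsymbol m^{\otimes2})$. So (21) gives, for $\kappa$ large enough,

$$M:=\max_{i,j}|\hat\sigma_{ij}-\sigma_{ij}|\le|\Delta_2|+|\Delta_1|\big(2|\boldsymbol m|+|\Delta_1|\big)\le C\tau^2\eta\le\lambda. \tag{22}$$

When $M\le\lambda$, thresholding returns zero wherever $\sigma_{ij}=0$, and makes an error of at most $2\lambda$ elsewhere. Each row of $\boldsymbol\Sigma=\boldsymbol H_t\boldsymbol\Sigma_t^{(x)}\boldsymbol H_t'$ has at most $n_H^2n_p$ non-zero entries. Therefore $Q=T_\lambda(\hat{\boldsymbol\Sigma})$ satisfies

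$$\|Q-\boldsymbol\Sigma\|\le|Q-\boldsymbol\Sigma|\le2n_H^2n_p\lambda,$$

which gives (3). Under the conditions in (4), on the same event $\lambda_{\min}(Q)\ge c/2$ for large $p$. Then

$$\|Q^{-1}-\boldsymbol\Sigma^{-1}\|=\|Q^{-1}(\boldsymbol\Sigma-Q)\boldsymbol\Sigma^{-1}\|\le2c^{-2}\|Q-\boldsymbol\Sigma\|,$$

which gives (4). It remains to check (21). Note that $|\boldsymbol\mu_t|\le C$ by (1).

**Proof of Theorem 2.** By (14) with $a_k=w_k$ and (17) with $\beta=1$, with high probability

$$|\Delta_d|\le\Big|\sum_kw_k(\boldsymbol z_k-E\boldsymbol z_k)\Big|+\sum_kw_k|E\boldsymbol z_k-E\boldsymbol z_t|\le C\sqrt{\frac{\log p}H}+\frac{CH}t\le C\eta.$$

This proves (21). The threshold is smallest when $H^{-1/2}=H/t$, that is, at $H=t^{2/3}$. □

**Proof of Theorem 3.** Since $\boldsymbol y_k^{\otimes d}=A_k\boldsymbol z_k$, Lemma 2 gives (21). The threshold is smallest when $H^{-1/2}=(H/t)^{1/2}$, that is, at $H=t^{1/2}$. □

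**Proof of Theorem 1.** Here $E\boldsymbol z_k$ does not depend on $k$, so (21) follows from (14) with $H=T$ and $a_k=1/T$. □

**Remark 2** The theorems remain true when $p\ge2$ is bounded and $H\to\infty$ (in Theorem 1, $T\to\infty$). Pad all vectors and matrices with zeros up to a fixed dimension $p'$. By (22), eventually $P(M>C_{p'}\lambda)\le C(p')^{-\delta}$, where only $C_{p'}$ depends on $p'$. As $p'$ is arbitrary, $M=O_p(\lambda)$. The bound $\|Q-\boldsymbol\Sigma\|\le p(M+\lambda)$ then gives (3), and (4) follows as above.

## 5 Appendix. Auxiliary results

We prove the two classical facts used above and justify Remark 1.

**The covariance inequality (9).** For $m=0$ use the Cauchy–Schwarz inequality. For $m\ge1$, assume $\|U\|_r=\|V\|_r=1$, let $a=C\phi^m\ge\alpha_m$, and put $b=a^{-1/r}$. Write $U=U'+U''$ with $U'=UI(|U|\le b)$, and split $V$ in the same way. Then

$$|\mathrm{cov}(U',V')|=\Big|\int_{-b}^b\!\int_{-b}^b\mathrm{cov}\big(I(U'>x),I(V'>y)\big)\,dx\,dy\Big|\le4b^2a=4b^{2-r}.$$

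Also $E|U''|\le b^{1-r}$ and $E|U''|^2\le b^{2-r}$, and likewise for $V''$. Hence $|\mathrm{cov}(U',V'')|$ and $|\mathrm{cov}(U'',V')|$ are each at most $2b^{2-r}$, and $|\mathrm{cov}(U'',V'')|\le b^{2-r}$. The total is $9b^{2-r}=9a^{1-2/r}$. □

**Moments under light tails.** If $\xi\in\mathcal E(\alpha)$ and $q\ge1$, then

$$E|\xi|^q\le C\int_0^\infty qx^{q-1}e^{-cx^\alpha}\,dx=Cc^{-q/\alpha}\,\Gamma(1+q/\alpha).$$

Since $\Gamma(1+x)\le(1+x)^x$ for $x\ge0$, we get $\|\xi\|_q\le Cq^{1/\alpha}$ with $C$ independent of $q$. □

**The readings in Remark 1.** First, the condition $\|\boldsymbol\Sigma\|\ge c$ does not suffice for (4). Let $\boldsymbol y_k=\boldsymbol x_k$ be independent $N(0,\boldsymbol\Sigma)$ vectors with $\boldsymbol\Sigma=\mathrm{diag}(1,\dots,1,\lambda/2)$. For large $\kappa$, the bound in (22) gives $M\le\lambda/2$ with high probability. The last row of $T_\lambda(\hat{\boldsymbol\Sigma})$ then vanishes, so the estimate has no inverse.

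Second, sparsity of the rows of $\boldsymbol H_k$ alone does not suffice for (3). Let the $\boldsymbol x_k$ be independent $N(0,\boldsymbol I)$ vectors, so that $n_p=1$, and let every row of $\boldsymbol H_k$ be $(1,0,\dots,0)$. Take $K(x)=I(0\le x\le1)$ and $H=t^{1/2}$. All entries of $\boldsymbol\Sigma$ equal $1$, and all entries of $\hat{\boldsymbol\Sigma}$ equal $\hat\sigma_{11}$. With probability tending to one, the error in (3) is $p|\hat\sigma_{11}-1|$. By the central limit theorem this has exact order $pH^{-1/2}$, which is not $O_p(\lambda)$.

Our proof uses the columns of $\boldsymbol H_t$ only to count the non-zero entries of $\boldsymbol\Sigma$. If $n_p$ is instead defined as a bound on the row sparsity of $\boldsymbol\Sigma$ itself, the condition on columns can be dropped.
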